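# The Exact Discriminator Capacity for Implicit Manifold Learning in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lui, Cao, Gazeau and Zhang (2017) proved that a Jensen-Shannon divergence below $\log 2$ forces the generated manifold $\mathcal M_\theta$ to overlap the data manifold $\mathcal M_r$ in positive area. They asked whether this survives finite capacity and finite samples. This paper determines exactly how many discriminator parameters are needed. Every generator architecture with a linear output layer has an interpolation number $d$, independent of the ambient dimension. With $d+1$ real parameters, a discriminator class forces as much overlap as is guaranteed by the true divergence, up to an arbitrarily small change of level. With $d$ parameters the conclusion fails for every class, and for analytic generators it fails at every positive level. For a tanh generator with $k$ inputs and one hidden layer of $h>k$ units, $d=(k+1)(2h+1-k)$. Finally, on $m>d$ samples, an empirical distance below an explicit threshold depending only on $d/m$ certifies overlap almost surely.

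## 1. Introduction

A generative model of data on a low dimensional manifold has to find the manifold as well as the distribution on it. Following Lui et al. (2017), who adapted a notion of Arjovsky & Bottou (2017), we call $\mathcal M_\theta$ and $\mathcal M_r$ *positively aligned* if their intersection has positive area. The main theorem of Lui et al. concerns data with a bounded density. It says that this area stays bounded away from zero over all models with Jensen-Shannon divergence at most $\alpha<\log2$.

That theorem gives no value for the area, and it lets the discriminator be any function. A GAN (Goodfellow et al., 2014) uses a discriminator with finitely many parameters and a finite sample. Lui et al. left open whether a similar conclusion holds there, and for which neural net distances.

Related work concerns approximate closeness. Arora et al. (2017) showed that a small discriminator is fooled by distributions with few atoms. Chen et al. (2022) showed, under a cryptographic assumption, that polynomial size Lipschitz discriminators can miss a large Wasserstein error. The closest positive result is due to Bai, Ma & Risteski (2019), whose idea of tailoring the discriminator to the generator we adopt. They control Wasserstein distance for invertible and injective generators, mainly when the data come from the generator class. However, a small Wasserstein distance does not imply positive alignment (Lui et al., 2017, Theorem 3.2). Likewise, the tests of Fefferman et al. (2016) and Lerario et al. (2025) decide whether data lie *near* a manifold or variety.

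This paper proves the finite capacity theorem with the optimal number of parameters. The generator need not be injective, and the data need not come from the generator class. The answer is $d+1$, where $d$ counts the freely movable points through which the generated manifold can pass after projection to $k+1$ dimensions. The lower bound covers every discriminator built from the usual activations, at any depth and with unbounded weights. We then show that the same $d$ governs finite samples. Our dimension counting is in the tradition of Sontag's (1997, 2002) work on shattering and identification.

## 2. Preliminaries and Definitions

Fix $1\le k<n$, and write $\mathcal H^k$ for Hausdorff measure. Manifolds are $C^1$ and may have boundary. For a class $\mathcal F$ of functions $\mathbb R^n\to[0,1]$, let
$$\mathrm{JSD}_{\mathcal F}(\mathbb P,\mathbb Q)=\sup_{D\in\mathcal F}\Big[\log2+\tfrac12\mathbb E_{\mathbb P}\log D+\tfrac12\mathbb E_{\mathbb Q}\log(1-D)\Big].$$
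We call the bracket the *value* of $D$. This is the neural net distance, normalized so that the class of all measurable functions gives $\mathrm{JSD}$.

A set or map is *tame* if it is definable in a fixed o-minimal expansion of the real field. One such structure contains all finite networks built from arithmetic, ReLU, tanh, sigmoid, softmax and GELU (Speissegger, 1999). First order formulas in tame data define tame sets. We use the following standard facts (van den Dries, 1998).

- **(T1)** Finitely many tame sets and maps admit a finite cylindrical decomposition into $C^1$ cells, compatible with the sets, on which the maps are $C^1$. Cells are tamely diffeomorphic to open cubes. The members of a tame family have boundedly many connected components.
- **(T2)** If a tame surjection $S\to S'$ has fibers of dimension $e$, then $\dim S=\dim S'+e$. For $S\neq\emptyset$, $\dim(\overline S\setminus S)<\dim S$. A tame $C^1$ map of rank at most $e$ has image of dimension at most $e$. Full dimension, nonempty interior and positive Lebesgue measure are equivalent.
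- **(T3)** Every tame surjection has a tame section.
- **(T4)** A tame family of sets has finite VC dimension (Laskowski, 1992). Hence for each $\eta>0$ there is $C$ such that, under any distribution, all frequencies in $m$ samples are within $\eta$ of their probabilities, except with probability $Ce^{-m/C}$ (Vapnik & Chervonenkis, 1971).

**Definition 2.1 (Capacity).** A *class with $W$ parameters* is a family $\{D_w:w\in\mathbb R^W\}$ of continuous functions $\mathbb R^n\to[0,1]$ such that $(w,x)\mapsto D_w(x)$ is tame.

A generator has the form
$$G_\theta(z)=Af_\omega(z)+b,\qquad z\in[0,1]^k,\qquad \theta=(\omega,A,b)\in\mathbb R^q\times\mathbb R^{n\times h}\times\mathbb R^n,$$
where $f$ is tame in $(\omega,z)$ and continuous in $z$. For uniform $z$, its law is $\mathbb Q_\theta$ and its support is $\mathcal M_\theta=G_\theta([0,1]^k)$. An interior point $z$ is *regular* if $G_\theta$ is $C^1$ of rank $k$ near $z$. Let $\mathcal M_\theta^\circ$ be the image of the regular points. By (T1) and (T2), $\dim(\mathcal M_\theta\setminus\mathcal M^\circ_\theta)<k$. We assume that some generator has a regular point.

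The *reduced generator* $g_\vartheta$ is the same architecture with $k+1$ outputs. It has $p=q+(k+1)(h+1)$ parameters, and we write $\mathcal N_\vartheta,\mathcal N^\circ_\vartheta\subset\mathbb R^{k+1}$ for the corresponding sets. A linear map $\pi:\mathbb R^n\to\mathbb R^{k+1}$ satisfies $\pi\mathcal M_\theta=\mathcal N_{\pi\theta}$, where $\pi\theta=(\omega,\pi A,\pi b)$. Conversely, padding with zeros makes each $g_\vartheta$ a generator.

**Definition 2.2 (Interpolation number).** Let $Z_m=\bigcup_\vartheta(\mathcal N_\vartheta^\circ)^m\subset(\mathbb R^{k+1})^m$. The *interpolation number* $d$ is the largest $m$ for which $Z_m$ has nonempty interior.

Varying $b$ gives $d\ge1$, and $\dim Z_m\le p+km$ gives $d\le p$. For affine generators, $d=k+1$.

## 3. Sample Quality under Finite Capacity

We use the two assumptions of Lui et al. on a distribution.

**Assumption A:** Its support is a compact $k$-dimensional manifold.

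**Assumption B:** It is absolutely continuous with respect to $\mathcal H^k$.

**Definition 3.1 (Minimal common support; Lui et al., 2017).** Let $\mathbb P_r$ have support $\mathcal M_r$. With $\mathbb Q$ ranging over distributions satisfying A and B, set
$$\mathrm{MCS}^\alpha(\mathbb P_r)=\inf\{\mathcal H^k(\mathcal M_r\cap\operatorname{supp}\mathbb Q):\mathrm{JSD}(\mathbb P_r,\mathbb Q)\le\alpha\}.$$
Its finite capacity version, with $\inf\emptyset=\infty$, is
$$\mathrm{FMCS}_{\mathcal F}^\alpha(\mathbb P_r)=\inf\{\mathcal H^k(\mathcal M_r\cap\mathcal M_\theta):\mathrm{JSD}_{\mathcal F}(\mathbb P_r,\mathbb Q_\theta)\le\alpha\}.$$

We first compute the infinite capacity benchmark. Let
$$\varphi(a)=\log2+\tfrac12\big[a\log a-(1+a)\log(1+a)\big],$$
a decreasing bijection $[0,1]\to[0,\log2]$. Let $\mathcal R$ be the class of *reconstruction discriminators*
$$x\mapsto\min\{1,\ c+\lambda\operatorname{dist}_\infty(x,\mathcal M_{\theta'})\},\qquad 0<c<1,\quad\lambda\ge0,\quad\theta'\text{ arbitrary}.$$
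These idealize the autoencoder discriminators of Berthelot et al. (2017).

**Proposition 3.1.** For every distribution $\mathbb P$ and every distribution $\mathbb Q$ on $\mathcal M_\theta$,
$$\mathrm{JSD}_{\mathcal R}(\mathbb P,\mathbb Q)\ge\varphi(\mathbb P(\mathcal M_\theta)).\tag{1}$$
If $\mathbb P_r$ satisfies A and B and $0<\alpha\le\log2$, then
$$\mathrm{FMCS}^\alpha_{\mathcal R}(\mathbb P_r)\ge\mathrm{MCS}^\alpha(\mathbb P_r)=\inf\{\mathcal H^k(S):\mathbb P_r(S)\ge\varphi^{-1}(\alpha)\},\tag{2}$$
which is positive when $\alpha<\log2$. For a ReLU generator, $\mathcal R$ is contained in the class of ReLU networks of one fixed architecture.

This elementary statement already removes the bounded density hypothesis from the theorem of Lui et al. The quantity $\mathbb P_r(\mathcal M_\theta)$ is the *recall* of the model, and the underlying link between recall and $f$-divergences is familiar (Sajjadi et al., 2018; Verine et al., 2023). The harder question is how small the discriminator class can be.

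Call $\mathbb P_r$ *$\kappa$-bounded* if it is supported in the ball $B(0,\kappa)$ and $\mathbb P_r(B(x,\rho))\le\kappa\rho^k$ for all $x,\rho$. Under Assumption A, this holds for some $\kappa$ exactly when $\mathbb P_r$ has a bounded density. The next theorem is our main result.

**Theorem 3.2.** Fix a generator architecture with interpolation number $d$.

1. For every $\kappa\ge1$ and $\epsilon>0$ there is a class $\mathcal F$ with $d+1$ parameters such that, for all $\kappa$-bounded $\mathbb P_r$ and all $\theta$,
$$\mathrm{JSD}_{\mathcal F}(\mathbb P_r,\mathbb Q_\theta)\ge\varphi(\mathbb P_r(\mathcal M_\theta))-\epsilon.\tag{3}$$
If $\mathbb P_r$ also satisfies A and B, then
$$\mathrm{FMCS}^\alpha_{\mathcal F}(\mathbb P_r)\ge\mathrm{MCS}^{\alpha+\epsilon}(\mathbb P_r)>0\qquad(0\le\alpha<\log2-\epsilon).$$
2. There are $\alpha_0<\log2$ and $\kappa_0$ such that every class $\mathcal F$ with at most $d$ parameters has $\mathrm{FMCS}^{\alpha_0}_{\mathcal F}(\mathbb P_r)=0$ for some $\kappa_0$-bounded $\mathbb P_r$ satisfying A and B.
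3. If $f$ is analytic on $\mathbb R^q\times(0,1)^k$, then part 2 holds for every $\alpha_0>0$, with $\kappa_0$ depending on $\alpha_0$.

For analytic generators, one parameter therefore separates alignment at any prescribed level below $\log2$ from failure at every positive level. The threshold can be computed for a standard network.

**Proposition 3.3.** For $G_\theta(z)=b+\sum_{j=1}^ha_j\tanh(w_j\cdot z+c_j)$ with $h\ge k+1$, we have $d=(k+1)(2h+1-k)$.

## 4. Sample Quality under Finite Samples

Let $\widehat{\mathbb P}_r$ be the empirical distribution of $m$ independent samples from $\mathbb P_r$. Let $\widehat{\mathbb Q}_\theta$ be any distribution on $\mathcal M_\theta$, for instance that of a generated batch. The statements below hold for all $\theta$ and $\widehat{\mathbb Q}_\theta$ at once, so the generator may be trained on the same data.

Call $x$ a *solid point* of $\mathcal M_\theta$ if $\limsup_{\rho\to0}\rho^{-k}\mathcal H^k(\mathcal M_\theta\cap B(x,\rho))>0$. Every point of $\mathcal M_\theta$ is solid if $\mathbb Q_\theta$ satisfies A, or if $\mathcal M_\theta$ is a union of $k$-simplices.

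**Theorem 4.1.** Let $\mathbb P_r$ satisfy A and B.

1. For the class of Theorem 3.2(1) and $\kappa$-bounded $\mathbb P_r$, inequality (3) also holds with $\mathrm{JSD}_{\mathcal F}(\widehat{\mathbb P}_r,\widehat{\mathbb Q}_\theta)$ on the left, except with probability $Ce^{-m/C}$. Here $C$ depends only on $\kappa$, $\epsilon$ and the architecture.
2. Almost surely, every $\mathcal M_\theta$ with $\mathbb P_r(\mathcal M_\theta)=0$ has at most $d$ samples among its solid points. Hence for $m>d$, almost surely, for every $\mathcal M_\theta$ whose points are all solid,
$$\mathrm{JSD}_{\mathcal R}(\widehat{\mathbb P}_r,\widehat{\mathbb Q}_\theta)<\varphi(d/m)\ \Longrightarrow\ \mathcal H^k(\mathcal M_r\cap\mathcal M_\theta)>0.$$
3. The count $d$ is optimal. For some $\mathbb P_r$ satisfying A and B, with positive probability the first $d$ samples are solid points of some $\mathcal M_\theta$ that is not positively aligned with $\mathcal M_r$.

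Since $\varphi(d/m)\uparrow\log2$, part 2 recovers the whole range of levels in the limit. It needs no bound on the density or curvature of the data.

## 5. Discussions and Future Work

Capacity in this paper is the number of real parameters. The optimal class also makes finitely many discrete choices. These add no dimension, but their number depends on $\kappa$, $\epsilon$ and the architecture. The class evaluates a distance to a generated manifold, and its parametrization need not be continuous. We therefore make no claim about efficient training, and the results of Chen et al. (2022) suggest a computational obstacle.

The lower bound applies to all ordinary networks. For ReLU generators, Proposition 3.1 shows that some ordinary network succeeds, although it may be large. Finding the smallest such network remains open. It would also be interesting to find the best $\alpha_0$ for ReLU generators when $W\le d$.

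---

# Supplementary Materials

## 6. Proofs

Write $\mathbb P=\mathbb P_r$ and
$$\ell_c(a)=\log2+\tfrac a2\log c+\tfrac12\log(1-c),\qquad\text{so that}\qquad\varphi(a)=\sup_{0<c<1}\ell_c(a).$$
For $a>0$ the supremum is attained at $c=a/(1+a)$.

In a decomposition of $\mathbb R^p\times\mathbb R^k$, call a cell *wide* if its fibers over its base cell $U\subset\mathbb R^p$ have dimension $k$. A wide cell is open in $U\times\mathbb R^k$.

### Proposition 3.1 in the main paper

*Proof.* Let $S$ be closed with $\mathbb Q(S)=1$. The function $\min\{1,c+\lambda\operatorname{dist}_\infty(\cdot,S)\}$ equals $c$ on $S$ and tends to $1$ elsewhere as $\lambda\to\infty$. By bounded convergence, its value tends to $\ell_c(\mathbb P(S))$.

This proves (1), and also $\mathrm{JSD}(\mathbb P,\mathbb Q)\ge\varphi(\mathbb P(\operatorname{supp}\mathbb Q))$. So both minimal common supports are at least the infimum in (2). By absolute continuity, that infimum is positive when $a=\varphi^{-1}(\alpha)>0$.

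For the reverse bound on $\mathrm{MCS}^\alpha$, let $0<a<1$, $\mathbb P(S)\ge a$ and $\eta>0$. Enlarge $S\cap\mathcal M_r$ to a relatively open $U\subset\mathcal M_r$ with $\mathbb P(U)>a$ and $\mathcal H^k(U)\le\mathcal H^k(S)+\eta$. Vitali's covering theorem gives a finite disjoint union $T\subset U$ of closed discs with $\mathbb P(T)\ge a$. Then $\mathbb Q=\mathbb P(\cdot\mid T)$ satisfies A and B, has support $T$, and has $\mathrm{JSD}(\mathbb P,\mathbb Q)=\varphi(\mathbb P(T))\le\alpha$. For $a=0$, use a distant translate of $\mathbb P$.

For a ReLU generator, each activation pattern defines a latent polytope on which $G_\theta$ is affine. The $\ell^\infty$ distance from $x$ to the image of a nonempty such polytope is the value of a linear program of fixed size, with $x$ only on the right hand side. By duality it is a maximum of boundedly many affine functions of $x$. Take the minimum over patterns, and recall that ReLU networks compute maxima and minima exactly. ∎

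### Theorem 3.2(1) and Theorem 4.1(1) in the main paper

The first lemma is a standard count in the style of Vitushkin (see Yomdin & Comte, 2004). The second is a tame case of the projection principle of Barański, Gutman & Śpiewak (2020).

**Lemma 6.1.** For every tame family of subsets of $\mathbb R^k$ there is $K$ with the following property. Divide any axis-parallel cube into $L^k$ equal closed cubes. A member $E$ that contains no grid vertex, or has dimension below $k$, meets at most $KL^{k-1}$ of them.

*Proof.* Suppose $E$ contains no vertex. In each cube meeting $E$, take a face $\Sigma$ of least dimension meeting $E$. Then $\dim\Sigma\ge1$ and $E$ misses the relative boundary of $\Sigma$. So some component of $E\cap\operatorname{aff}\Sigma$ lies in the relative interior of $\Sigma$. There are at most $2^k(L+1)^{k-1}$ such affine spans. Each carries boundedly many components by (T1), and each component serves at most $2^k$ cubes.

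If $\dim E<k$, some translate of the grid has no vertex in $E$. Cover the large cube by $(L+1)^k$ translated cubes and apply the first case. Each translated cube meets at most $3^k$ original ones. ∎

**Lemma 6.2.** If $S\subset\mathbb R^n$ is tame, $\dim S\le k$ and $x\notin S$, then $\pi x\notin\pi S$ for almost every $\pi\in\mathbb R^{(k+1)\times n}$.

*Proof.* The set $\{(u,\pi):u\in S,\ \pi(x-u)=0\}$ has dimension at most $k+(k+1)(n-1)<(k+1)n$. ∎

The key step is that a $d$-dimensional subfamily reproduces every reduced manifold *exactly*, except over a few grid cubes. Write $\mathcal N_\vartheta(y)=\{t\in\mathbb R:(y,t)\in\mathcal N_\vartheta\}$ for $y\in\mathbb R^k$.

**Lemma 6.3.** There is $K$, depending only on the architecture, such that every grid as in Lemma 6.1 admits a tame $\Theta^*\subset\mathbb R^p$ of dimension at most $d$ with the following property. For each $\vartheta$ there are $\vartheta^*\in\Theta^*$ and a union $T$ of at most $KL^{k-1}$ grid cubes such that $\mathcal N_\vartheta(y)=\mathcal N_{\vartheta^*}(y)$ for all $y$ in the large cube outside $T$.

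*Proof.* Fix a decomposition of $\mathbb R^p\times\mathbb R^k\times\mathbb R$ compatible with the families $\mathcal N$ and $\mathcal N^\circ$. Since $\dim\mathcal N_\vartheta\le k$, the part of $\mathcal N$ over a wide cell $V$ consists of finitely many graphs of $C^1$ functions $\xi_{V,j}(\vartheta,y)$. These graphs lie in $\mathcal N^\circ$, because $\dim(\mathcal N_\vartheta\setminus\mathcal N_\vartheta^\circ)<k$. The set $S_\vartheta$ of those $y$ for which $(\vartheta,y)$ lies in no wide cell has dimension below $k$.

Group the parameters $\vartheta$ by recording, for each grid vertex $y$, the cell containing $(\vartheta,y)$. This gives finitely many tame groups $\Gamma$, each inside one base cell $U$. On $\Gamma$, let $\Phi(\vartheta)$ list the heights $\xi_{V,j}(\vartheta,y)$ over all vertices $y$ whose recorded cell $V$ is wide. The same formula defines a $C^1$ map on a tame open subset of $U$ containing $\Gamma$.

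This map has rank at most $d$. Otherwise some $d+1$ of its coordinates $\xi_i(\cdot,y_i)$ have independent differentials at some $\vartheta_0$; the vertices $y_i$ need not be distinct. Then
$$(\vartheta,y_1',\dots,y_{d+1}')\mapsto\big(y_i',\ \xi_i(\vartheta,y_i')\big)_{i\le d+1}$$
has a block triangular, surjective differential at $(\vartheta_0,y_1,\dots,y_{d+1})$. Its image lies in $Z_{d+1}$, which has empty interior, a contradiction.

Thus $\dim\Phi(\Gamma)\le d$. Let $\Theta^*$ be the union, over the groups, of the images of tame sections $\Phi(\Gamma)\to\Gamma$. Given $\vartheta$, let $\vartheta^*$ be the representative with the same group and the same value of $\Phi$.

Put $\Delta=\{y:\mathcal N_\vartheta(y)\ne\mathcal N_{\vartheta^*}(y)\}$. By construction, $\Delta\setminus S_\vartheta$ contains no vertex. The sets $\Delta\setminus S_\vartheta$ and $S_\vartheta$ belong to tame families, indexed by $\mathbb R^{2p}$ and $\mathbb R^p$, that do not depend on the grid. Apply Lemma 6.1 to both. ∎

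*Proof of the two statements.*

**Constants.** By compactness of $[0,1]$, there is a finite $\mathcal C\subset(0,1)$ with $\max_{c\in\mathcal C}\ell_c\ge\varphi-\epsilon/2$. Choose $\eta>0$ with $5\eta\max_{\mathcal C}|\log c|\le\epsilon$, and then $R$ with $k\kappa^2/R^2\le\eta$. Divide $[-R,R]^k$ into cubes of side $\delta=2R/L$, with $L$ so large that
$$2^kKL^{k-1}(2k\kappa+1)\delta^{k-1/2}\le\eta^2.\tag{4}$$
This is possible because the left side is $O(L^{-1/2})$. Take $\Theta^*$ from Lemma 6.3.

**Projections.** Let $\pi$ be a standard Gaussian $(k+1)\times n$ matrix, and let $\pi'$ be its first $k$ rows. Lemma 6.2, Chebyshev's inequality and the bound on the Gaussian density give, respectively,
$$\begin{aligned}\Pr[\pi x\in\pi\mathcal M_\theta]&=0&&(x\notin\mathcal M_\theta),\\ \Pr[|\pi'x|_\infty\ge R]&\le\eta&&(|x|\le\kappa),\\ \Pr[|\pi'v|_\infty\le\delta]&\le\min\{1,(\delta/|v|)^k\}\le(\delta/|v|)^{k-1/2}&&(v\ne0).\end{aligned}$$
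These events form a tame family. By (T4), there is a finite list $\Pi$ of matrices in which every such event has frequency at most its probability plus $\min\{\eta,\delta^{k-1/2}\}$.

**The class.** For a union $T$ of grid cubes, define the closed set
$$C(\vartheta,T)=\mathcal N_\vartheta\cup\big((T\cup\{|y|_\infty\ge R\})\times\mathbb R\big).$$
Let $\mathcal F$ consist of the functions
$$x\mapsto\min\{1,\ c+\lambda\operatorname{dist}_\infty(\pi x,C(\vartheta^*,T))\}$$
with $\vartheta^*\in\Theta^*$, $\lambda\ge0$, $c\in\mathcal C$, $\pi\in\Pi$ and $T$ arbitrary. There are finitely many triples $(c,\pi,T)$, so the index set is tame of dimension at most $d+1$. It is therefore the image of a tame map on $\mathbb R^{d+1}$: map disjoint boxes onto its cells and the rest to one point. So $\mathcal F$ has $d+1$ parameters.

**The estimate.** Fix a $\kappa$-bounded $\mathbb P$ and any $\theta$. For $\pi\in\Pi$, Lemma 6.3 applied to $\pi\theta$ gives $(\pi\theta)^*$ and $T_\pi$ with
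$$C_\pi:=C((\pi\theta)^*,T_\pi)=C(\pi\theta,T_\pi)\supset\pi\mathcal M_\theta.$$

We bound the mass over $T_\pi$ by the usual energy argument for projections (Mattila, 1995). For independent $X,X'\sim\mathbb P$,
$$\mathbb E|X-X'|^{-(k-1/2)}\le1+\int_1^\infty\kappa t^{-k/(k-1/2)}dt\le2k\kappa.$$
Each point lies in at most $2^k$ grid cubes, so Cauchy-Schwarz gives
$$\Pr[\pi'X\in T_\pi]^2\le 2^kKL^{k-1}\Pr[|\pi'(X-X')|_\infty\le\delta].$$
By (4), the average of the right side over $\Pi$ is at most $\eta^2$. Hence the average of $\Pr[\pi'X\in T_\pi]$ is at most $\eta$.

The averages of $\Pr[\pi X\in\pi\mathcal M_\theta]$ and $\Pr[|\pi'X|_\infty\ge R]$ are at most $\mathbb P(\mathcal M_\theta)+\eta$ and $2\eta$. So some $\pi\in\Pi$ satisfies
$$\mathbb P(\pi^{-1}C_\pi)\le\mathbb P(\mathcal M_\theta)+4\eta.$$
The sets $\pi^{-1}C(\vartheta^*,T)$ form a tame family. By (T4), outside one event of probability $Ce^{-m/C}$, we also have $\widehat{\mathbb P}_r(\pi^{-1}C_\pi)\le\mathbb P(\mathcal M_\theta)+5\eta$ for every $\theta$ and its chosen $\pi$.

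Now let $\lambda\to\infty$. Since $\mathcal M_\theta\subset\pi^{-1}C_\pi$, both the population and the empirical distance are at least
$$\max_{c\in\mathcal C}\ell_c(\mathbb P(\mathcal M_\theta)+5\eta)\ge\varphi(\mathbb P(\mathcal M_\theta))-\epsilon.$$
The bound on $\mathrm{FMCS}$ follows from (2). ∎

### Theorem 3.2(2) and (3) in the main paper

We work in $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^n$ and restrict discriminators to this subspace. Adding dummy parameters, we assume $W=d$. The obstruction is that $d$ parameters can place a decision boundary at $d$ generic points, but cannot also make it arbitrarily steep there.

**Lemma 6.4.** Let $\mathcal F$ have $d$ parameters, and let $\eta>0$. Let $E_\rho$ be the set of $x\in(\mathbb R^{k+1})^d$ for which a single $D\in\mathcal F$ has oscillation at least $\eta$ on each closed ball $B(x_i,\rho)$. Then $E=\bigcap_{\rho>0}E_\rho$ is Lebesgue null.

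*Proof.* Let $\partial_w$ be the union of the boundaries of the sets $\{D_w>j\eta/2\}$, for integers $0\le j\le2/\eta$. It has dimension at most $k$. By connectedness, it meets every ball on which $D_w$ has oscillation at least $\eta$.

The set $I=\{(w,x):x_i\in\partial_w\text{ for all }i\}$ has dimension at most $d+kd$, which is the dimension of the space of tuples. So the fiber $I_x$ is finite for all $x$ outside a tame null set. For such $x$ put
$$\tau(x)=\sup\{\rho\in(0,1]:\operatorname{osc}(D_w,B(x_1,\rho))<\eta\text{ for all }w\in I_x\}.$$
This function is tame, and it is positive because each $D_w$ is continuous. It is therefore continuous on an open set $\mathcal O$ of full measure.

Let $x\in\mathcal O$. Choose $\rho$ so that $\prod_iB(x_i,\rho)\subset\mathcal O$ and $\tau>2\rho$ on this product. Suppose $D_w$ witnesses $x\in E_\rho$, and pick $x_i'\in\partial_w\cap B(x_i,\rho)$. Then $w\in I_{x'}$. So $D_w$ has oscillation below $\eta$ on $B(x_1',2\rho)\supset B(x_1,\rho)$, a contradiction. ∎

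*Proof of the two statements.* As in the Wasserstein counterexample of Lui et al., we use a small translation. Here it must also escape discriminators of unbounded steepness.

**Step 1: choices independent of $\mathcal F$.** Let $\Psi(\vartheta,z_1,\dots,z_d)=(g_\vartheta(z_i))_{i\le d}$. We find a nonempty relatively open subset $U$ of a cell in $\mathbb R^p$, and nonempty finite unions $\Lambda_1,\dots,\Lambda_d$ of open latent boxes, such that:

- **(a)** the maps $g_\vartheta$, $\vartheta\in U$, are uniformly bounded and uniformly bi-Lipschitz on each box;
- **(b)** $\Psi$ is $C^1$ on $U\times\prod_i\Lambda_i$ and is a submersion almost everywhere there.

Decompose the set of pairs $(\vartheta,z)$ with $z$ regular into cells on which $g$ is $C^1$. For each $\vartheta$, the fibers of the wide cells are dense in the open set of regular points. Thus $Z_d$ lies in the closure of the image under $\Psi$ of the tuples with every $(\vartheta,z_i)$ in a wide cell. By (T2), some choice of $d$ wide cells over a common base has an image of full dimension. So $\Psi$ is a submersion at one of its points. A small product neighborhood of that point satisfies (a) and (b).

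Put $s=\min_i\operatorname{Leb}(\Lambda_i)>0$. In the analytic case $s$ can be made arbitrarily close to $1$. Indeed, $\Psi$ is then a submersion almost everywhere on $\mathbb R^p\times(0,1)^{kd}$, since it is one somewhere. Similarly, some $g_{\vartheta_0}$ has rank $k$ almost everywhere. Cover a compact set of its regular points, of measure close to $1$, by finitely many small boxes. Let every $\Lambda_i$ be their union, and let $U$ be a small ball about $\vartheta_0$.

Fix $0<\eta\le s/4$.

**Step 2: the generator.** Given $\mathcal F$, take $E$ from Lemma 6.4. Let $\sigma_i$ and $\sigma$ be the images under $g_\vartheta$ of Lebesgue measure on $\Lambda_i$ and on $\Lambda=\bigcup_i\Lambda_i$. Then $\sigma_i\le\sigma\le\mathbb Q_\theta$, where $\theta$ is $\vartheta$ padded with zeros.

By (b), $\Psi^{-1}(E)$ is null in $U\times\prod_i\Lambda_i$. By Fubini's theorem we can fix $\vartheta\in U$ with $(\bigotimes_i\sigma_i)(E)=0$. Then choose $\rho\le1$ with $(\bigotimes_i\sigma_i)(E_\rho)\le\eta^d$.

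For $|v|\le\rho$ and $D\in\mathcal F$, let $J=\{x:|D(x+v)-D(x)|\ge\eta\}$. Since $J^d\subset E_\rho$, some $\sigma_i(J)\le\eta$. Therefore
$$\sigma(J^c)\ge s-\eta.\tag{5}$$

**Step 3: the data.** By (a), $\sigma(B(x,t))\le\kappa_1t^k$ for all $x,t$, with $\kappa_1$ independent of $\vartheta\in U$. Decompose $g_\vartheta(\Lambda)$ into cells. Those of dimension below $k$ are $\sigma$-null. Each nonempty tame open subset of a $k$-cell has positive mass, since its preimage in $\Lambda$ has dimension $k$. Choose a closed disc in each $k$-cell so that their union $M$ satisfies $\sigma(M^c)\le\eta$.

Since $\mathcal N_\vartheta$ is Lebesgue null, Fubini's theorem gives $\mathcal H^k((M+v)\cap\mathcal N_\vartheta)=0$ for almost every $v\in\mathbb R^{k+1}$. Fix such a $v$ with $|v|\le\rho$, and let $\mathbb P$ be the translate by $v$ of $\sigma|_M/\sigma(M)$. It satisfies A and B, and its support is not positively aligned with $\mathcal M_\theta$. As $\sigma(M)\ge s/2$, it is $\kappa_0$-bounded for a $\kappa_0$ determined in Step 1.

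**Step 4: the distance.** The logarithms are nonpositive and $\sigma(M)\le1$. So the value of any $D\in\mathcal F$ is at most
$$\log2+\tfrac12\int_M\log\big[D(x+v)(1-D(x))\big]\,d\sigma(x).$$
Outside $J$, the bracket is at most $((1+\eta)/2)^2$ by the AM-GM inequality. With (5), this gives
$$\mathrm{JSD}_{\mathcal F}(\mathbb P,\mathbb Q_\theta)\le\log2-(s-2\eta)\log\frac2{1+\eta}.$$
The right side is below $\log2$ and independent of $\mathcal F$, which proves part 2. It tends to $0$ as $s\to1$ and $\eta\to0$, which proves part 3. ∎

### Proposition 3.3 in the main paper

*Proof.* Let $\mathcal V_\vartheta$ be the space of functions $z\mapsto\det[\partial_zg_\vartheta(z)\mid\dot g(z)]$ on $(0,1)^k$, where $\dot g$ ranges over directional derivatives in $\vartheta$. By (T2), $Z_m$ has interior exactly when $(\vartheta,z_1,\dots,z_m)\mapsto(g_\vartheta(z_i))_i$ is a submersion at some tuple of regular points. This means that the functions in $\mathcal V_\vartheta$ take arbitrary values at $z_1,\dots,z_m$. They vanish at nonregular points, so $d=\max_\vartheta\dim\mathcal V_\vartheta$.

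The maximum is attained on an open set. Let $A$ have columns $a_j\in\mathbb R^{k+1}$ and let $\Omega$ have rows $w_j$. We may assume that all maximal minors of $A$ and $\Omega$ are nonzero, and that the $w_j$ are linearly independent over the rationals. Distinct exponentials are linearly independent over the polynomials. Hence the coordinates of $z$ and the functions $t_j=\tanh(w_j\cdot z+c_j)$ are algebraically independent.

Put $s_j=1-t_j^2$ and $u_j(z)=\dot w_j\cdot z+\dot c_j$. Then
$$\partial_zg=A\operatorname{diag}(s)\Omega,\qquad\dot g=\dot b+\sum_jt_j\dot a_j+A\operatorname{diag}(s)u(z).$$
Suppose $\det[\partial_zg\mid\dot g]\equiv0$. Separate terms by parity in each $t_j$, and then by degree in $(s_1,\dots,s_h)$. This shows that
$$\det[\partial_zg\mid\dot a_j],\qquad\det[\partial_zg\mid\dot b],\qquad\det\big(A\operatorname{diag}(s)[\Omega\mid u(z)]\big)$$
all vanish identically.

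Expand by Cauchy-Binet and compare monomials in $s$. The first two identities put $\dot a_j$ and $\dot b$ in the span of every $k$ columns of $A$, so these vectors are zero. The third says that $[\Omega\mid u(z)]$ has rank $k$. Thus $u=\Omega\zeta$ for an affine map $\zeta:\mathbb R^k\to\mathbb R^k$. Conversely, all such directions give the zero function. The kernel therefore has dimension $k(k+1)$, while $p=(k+1)(2h+1)$. ∎

### Theorem 4.1(2) and (3) in the main paper

*Proof of part 2.*

**Decomposing the data.** For $e=0,\dots,n$, choose a countable union $U_e$ of tame sets of dimension at most $e$ with the largest possible $\mathbb P$-measure. We may take the $U_e$ increasing, with $U_{-1}=\emptyset$. Splitting each $U_e\setminus U_{e-1}$ along cells writes $\mathbb P$ as a countable sum of measures. Each summand lives on a cell and vanishes on all tame sets of smaller dimension than that cell. By Assumption B, only cells of dimension at least $k$ occur.

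Take any $d+1$ summands $\mathbb P_i$, possibly repeated, on cells $H_i$ of dimension $e_i$. It suffices to show that, for $\mu=\bigotimes_i\mathbb P_i$, almost no tuple consists of solid points of a $\mathbb P$-null $\mathcal M_\theta$. By (T2) and Fubini's theorem, $\mu$ vanishes on tame subsets of $\prod_iH_i$ of dimension below $\sum_ie_i$. Put
$$I=\{i:e_i=k\},\qquad N=\sum_i\min\{e_i,k+1\}=(k+1)(d+1)-|I|.$$

**An exceptional set.** For a matrix $\pi$, let $Y_\pi$ be the set of $u\in(\mathbb R^{k+1})^{d+1}$ for which some $\vartheta$ satisfies
$$u_i\in\overline{\mathcal N^\circ_\vartheta}\quad(i\notin I),\qquad u_i\in\pi H_i\cap\overline{\mathcal N^\circ_\vartheta\setminus\pi H_i}\quad(i\in I).$$
Replace these conditions one at a time by $u_i\in\mathcal N_\vartheta^\circ$ and $u_i\in\mathcal N_\vartheta^\circ\setminus\pi H_i$, respectively. At each step the old set of tuples lies in the closure of the new one. For $i\in I$ it is also disjoint from the new one, so the dimension rises strictly by (T2). The final set lies in $Z_{d+1}$, whose dimension is below $(k+1)(d+1)$. Hence $\dim Y_\pi<N$.

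Consider the coordinatewise map $x\mapsto\pi x$ on $\prod_iH_i$. Where it has its maximal rank $N$, the preimage of $Y_\pi$ has dimension below $\sum_ie_i$, and so is $\mu$-null. For each $x$, the rank is $N$ for almost every $\pi$. By Fubini's theorem and Lebesgue's density theorem, $\mu$-almost every $x$ therefore satisfies:

- **(c)** $\pi x\notin Y_\pi$ for almost every $\pi$;
- **(d)** for $i\in I$, the subset of $H_i$ where $d\mathbb P_i/d\mathcal H^k=0$ has density zero at $x_i$.

**The contradiction.** Suppose such a tuple $x$ consists of solid points of $\mathcal M_\theta$, with $\mathbb P(\mathcal M_\theta)=0$. Since $\mathcal M_\theta\setminus\mathcal M_\theta^\circ$ is $\mathcal H^k$-null, each $x_i$ is the limit of a sequence in $\mathcal M_\theta^\circ$. For $i\in I$, (d) shows that $\mathcal M_\theta\cap H_i$ has density zero at $x_i$, so the sequence can be taken outside $H_i$.

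Almost every $\pi$ maps all these countably many points into $\mathcal N^\circ_{\pi\theta}$, because almost every $\pi$ is injective on a given $k$-plane. By Lemma 6.2, for $i\in I$ it also maps the $i$-th sequence outside $\pi H_i$. Thus $\pi x\in Y_\pi$ for almost every $\pi$, contradicting (c).

Finally, by (1), a distance below $\varphi(d/m)$ implies that $\mathcal M_\theta$ contains more than $d$ samples. If its points are solid, then $\mathbb P(\mathcal M_\theta)>0$, and Assumption B gives positive alignment. ∎

*Proof of part 3.* The set $Z_d$ contains a product of open balls $B_1\times\dots\times B_d$ with disjoint projections to $\mathbb R^k$. Consider polynomials on $\mathbb R^k$ of degree at most $d+p$. Those whose graph meets every $B_i$ form a nonempty open set, of dimension greater than $p$.

Distinct graphs meet in $\mathcal H^k$-null sets, so each $\mathcal N_\vartheta$ is positively aligned with at most countably many graphs. Alignment is a tame condition, since it says that an intersection has dimension $k$. By (T2), the polynomials aligned with some $\mathcal N_\vartheta$ form a set of dimension at most $p$.

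Hence some graph meets every $B_i$ and is aligned with no $\mathcal N_\vartheta$. Let $\mathbb P$ be normalized area on its part over a large closed ball. With positive probability, the $i$-th sample lies in $B_i$ for all $i\le d$. These samples then lie in one $\mathcal N^\circ_\vartheta$, all of whose points are solid. ∎
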